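\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\heading}[1]{\vspace{0.5cm}\begin{center}#1\end{center}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The Optimal Variance Reduction of Gaussian Mixture Proposals for Black-Scholes Calls, Digitals, and Straddles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
\textbf{Abstract.}
The gain from importance sampling depends on how well the proposal approximates the optimal one. We determine how good this approximation can be for a mixture of $m$ Gaussian densities with free weights, means, and variances. For European digitals, calls, and straddles in the Black-Scholes model, the best variance reduction factor is $\exp\{(\kappa+o(1))\sqrt m\}$ as $m\to\infty$. The constant $\kappa$ is explicit and is approximately $2.655$, $3.755$, and $2.969$, respectively, whatever the strike and the volatility. A frequency polygon with $m$ pieces achieves at most $\mathcal O(m^4)$ on these payouts. The same root-exponential expression limits Gaussian mixtures for Asian, basket, and max options in every fixed dimension, and it is attained for geometric averages. The limit is proved by viewing the components as point sources of a heat equation and counting sign changes. For arithmetic Asian and basket calls in dimension $d\ge2$, we also show that no mixture of $m$ log-concave densities reduces the variance by more than $\mathcal O(m^{4/(d-1)})$.

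\heading{1. INTRODUCTION}

Monte Carlo (MC) pricing of an option with non-negative payout can, in principle, be made exact. Importance sampling (IS) has zero variance if the proposal is proportional to the payout times the risk neutral density. In practice the proposal is assembled from simple densities that can be sampled and evaluated. The variance reduction (VR) factor is then limited by the number and the type of these building blocks.

Parametric IS uses one Gaussian density (Glasserman, Heidelberger, and Shahabuddin 1999; Capriotti 2008) or a mixture of several (Avramidis 2002). Nonparametric IS (NIS) uses a kernel estimate computed from a pilot sample (Givens and Raftery 1996; Zhang 1996). With a Gaussian kernel, this is again a Gaussian mixture. Neddermeyer (2008) replaced the kernel estimate by a linear blend frequency polygon (LBFP) on a few important coordinates. He obtained VR factors that grow like a power of the sample size when these coordinates carry the whole problem. His first example, chosen because a drift change fails on it, is the straddle. This raises the question of how far such factors can be improved on his examples when $m$ components may be placed and shaped freely.

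We are not aware of an answer for any of these payouts. The literature on mixture IS treats, for instance, the choice of weights for given components (He and Owen 2014) and conditions for a finite variance (Lorek et al.\ 2026). Ma, Wu, and Yang (2024) give upper and lower bounds for the best approximation by $m$ Gaussians, but their components have a common variance and their targets are location mixtures with that variance. The optimal proposals considered here vanish at or beyond the strike, so they are not of this form. Root-exponential upper bounds are known for expansions of cusps in centered Gaussians (Kutzelnigg 1994; Bachmayr, Chen, and Schneider 2014). They give no lower bound for free means and variances. The model for an exact result is rational approximation, where Newman (1964) found the root-exponential rate for $|x|$ and Stahl (2003) the precise asymptotics for $x^\alpha$.

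This paper proves that the best VR factor of an $m$-component Gaussian mixture is $\exp\{(\kappa+o(1))\sqrt m\}$ for Black-Scholes calls, puts, digitals, straddles, and their powers, and it identifies $\kappa$. The result contains both a construction, which outperforms every frequency polygon of the same size for large $m$, and a lower bound on the variance with the same constant. The lower bound extends to Asian and multi-asset options. A second, simpler bound shows that a curved exercise boundary restricts kernel estimates and LBFPs alike to polynomial gains.

Several ideas in the proofs are borrowed. Counting sign changes of solutions of the heat equation goes back to Sturm (see Matano 1982), and Kalai, Moitra, and Valiant (2010) applied it to Gaussian mixtures. Deriving a lower bound from an oscillating comparison function is de la Vall\'ee Poussin's method. Discretizing a mixing measure by moment matching is standard (Ghosal and van der Vaart 2001), and our components cluster at the strike in the tapered manner known from rational approximation (Trefethen, Nakatsukasa, and Weideman 2021). The new step is to locate a curve in the mean-variance plane beyond which components must have negligible weight, and to carry out both the sign count and the construction on this curve.

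Section 2 introduces the pricing problems. The main theorem is stated in Section 3, and Section 4 describes the mixture that attains it. Section 5 compares it to NIS, followed by examples (Section 6) and conclusions (Section 7). The proofs of the theorems are in the appendices.

\heading{2. OPTION PAYOUTS AND MIXTURE IMPORTANCE SAMPLING}

Let $p$ be the density of $\mathcal N(\mathbf 0,\mathbf I_d)$. In the Black-Scholes model, the asset prices entering a payout can be written as
\[
S_i=\exp\{\mu_i+(B\bx)_i\},\qquad i=1,\ldots,d,\qquad \bx\sim p .
\]
The index $i$ may run over dates or assets, and we assume that $B$ is invertible. Let $A(S)$ be a positive continuous function with $A(tS)=tA(S)$ for $t>0$. Examples are a single price, an arithmetic or geometric average, and the maximum. For a strike $K>0$ we consider the payouts
\begin{align*}
\text{one-sided:}\quad &\varphi=\{(A-K)^+\}^\alpha\ \text{ or }\ \{(K-A)^+\}^\alpha, &&\alpha\ge0,\\
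\text{two-sided:}\quad &\varphi=|A-K|^\alpha, &&\alpha\ge1 .
\end{align*}
The case $\alpha=0$ stands for the digital option. Discounting plays no role and is omitted.

The price is $I_\varphi=\int\varphi p$ and the optimal proposal is $f=\varphi p/I_\varphi$. The IS estimator based on $N$ independent draws from a density $q$ has variance $I_\varphi^2\chi^2(q)/N$, where
\begin{equation}\label{chi}
\chi^2(q)=\int\frac{(f-q)^2}{q}.
\end{equation}
We set $0/0=0$. If $q$ vanishes on a subset of $\{f>0\}$ of positive measure, the estimator is biased and we set $\chi^2(q)=\infty$. The VR factor with respect to crude MC is
\[
\text{VR}(q)=\frac{\text{Var}_p[\varphi]}{I_\varphi^2\,\chi^2(q)} .
\]
By $\text{VR}_m$ we denote its supremum over all mixtures of at most $m$ Gaussian densities, with arbitrary weights, means, and positive definite covariance matrices.

\heading{3. OPTIMAL VARIANCE REDUCTION OF GAUSSIAN MIXTURES}

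Put $(k,\beta)=(1,1)$ for a one-sided payout and $(k,\beta)=(2,\alpha/(\alpha+1))$ for a two-sided payout. Define
\begin{equation}\label{kappa}
g(\theta)=\frac{\sin^2\theta}{\cos2\theta},\qquad
\Omega=\min_{0<\theta<\pi/4}\frac{1/2+\beta g(\theta)}{\theta},\qquad
\kappa=\left\{\frac{4\pi(\alpha+1)}{k\,\Omega}\right\}^{1/2}.
\end{equation}

\begin{thm}\label{main}
Fix a model and a payout as in Section 2.
\begin{itemize}
\item[(i)] We have $\limsup_{m\to\infty}m^{-1/2}\log\mathrm{VR}_m\le\kappa$.
\item[(ii)] Suppose that $A=\prod_iS_i^{\gamma_i}$ with $\sum_i\gamma_i=1$, which includes a single price. Then
\[
\lim_{m\to\infty}m^{-1/2}\log\mathrm{VR}_m=\kappa .
\]
The limit is attained by proposals that change $p$ in one direction only.
\end{itemize}
\end{thm}
\noindent\emph{Proof.} See Appendices A and B.

\medskip
The constant can be understood as follows. Suppose that $\chi^2(q)\approx e^{-\Lambda}$ is required, and let $x$ be the distance from the strike. The optimal proposal has mass of order $x^{\alpha+1}$ at this scale. Hence $q$ needs relative accuracy $e^{-\ell/2}$ there, where $\ell=\Lambda+(\alpha+1)\log x$. Wide components would make this accuracy cheap. However, $q$ has to be very small at the strike, and this restricts a component of appreciable weight centered at $x$ to a variance of about $x^2/(2\beta\ell)$. With components of this width, the accuracy costs $\Omega\ell/(2\pi)$ components per unit of $\log x$. Summing over the scales and the $k$ sides gives $m\approx\Lambda^2/\kappa^2$.

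The obstacle is thus the vanishing of the payout rather than its kink. For $\varphi=(S-K)^2$ in dimension one, $f$ is a signed combination of three Gaussian densities. Theorem \ref{main} shows that mixtures, whose weights are positive, still converge only at the root-exponential rate.

\heading{4. CONSTRUCTION OF THE PROPOSAL}

In the setting of part (ii) the problem is one-dimensional. On a side of the strike where the option pays, $f$ is a Gaussian factor times $F(x)=(1-e^{-sx})^\alpha$ for some $s>0$. Since products of Gaussian densities are Gaussian up to normalization, it suffices to approximate $F$. The parameters of the following scheme are given in Appendix B.

\bigskip
\hrule
\medskip
\noindent\textbf{Construction -- Mixture with $\chi^2(q)\le e^{-\Lambda+o(\Lambda)}$}

\medskip
\noindent\emph{Stage 1: Continuous mixture}
\begin{itemize}
\item Write $F$ as a positive combination of the functions $x^ne^{-tx}$, and group the scales $1/t$ into blocks.
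\item Approximate each block by a continuous mixture of Gaussians.
\item Move the mixing measure onto the densities $\mathcal N(y,y^2/(2L))$, with $L\approx\beta\ell$, by stopping a Brownian motion.
\end{itemize}
\emph{Stage 2: Finite mixture}
\begin{itemize}
\item In each block, replace the mixing measure by a discrete one with the same trigonometric moments in $\log y$ up to frequency $\Omega\ell$.
\item Multiply by the Gaussian factor, add three defensive components, and normalize.
\end{itemize}
\hrule

\bigskip
\noindent
The construction uses the formula for the payout. We do not claim that a fitting procedure based on a pilot sample finds this mixture.

\heading{5. COMPARISON TO NONPARAMETRIC IMPORTANCE SAMPLING}

First let $d=1$, and let $q$ be piecewise linear with at most $m$ pieces and arbitrary knots. Then
\begin{equation}\label{polygon}
\text{VR}(q)\le Cm^4 .
\end{equation}
To see this, fix an interval on which $f$ is smooth and $|f''|\ge c>0$, and divide it into $2m$ equal parts. On at least $m$ of them $q$ is affine, so that $|(f-q)''|\ge c$. This forces $|f-q|\ge c'm^{-2}$ on half of each such part, and (\ref{polygon}) follows from $q\le f+|f-q|$. By Theorem \ref{main}, a Gaussian mixture with $\mathcal O(\log^2m)$ components therefore does as well as any polygon with $m$ pieces.

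Next, consider NIS with a Gaussian kernel and $M$ pilot paths. Given the pilot sample, the proposal is a mixture of $M$ Gaussians, however the weights, centers, and local bandwidth matrices were selected. By part (i), the mean square error (MSE) of the second stage is at least $N^{-1}\exp\{-(\kappa+o(1))\sqrt M\}$.

When the exercise boundary is curved, a much stronger restriction holds, and it applies to all log-concave components.

\begin{thm}\label{curved}
Let $d\ge2$, let $A$ be an arithmetic average of $S_1,\ldots,S_d$ with positive weights, and let $\varphi=\{(A-K)^+\}^\alpha$ with $\alpha\ge0$. There is a constant $C$, depending on the model and the payout, such that every mixture $q$ of $m$ log-concave densities satisfies
\[
\mathrm{VR}(q)\le C\,m^{2(\alpha+1)/(d-1)} .
\]
\end{thm}
\noindent\emph{Proof.} See Appendix C.

\medskip
An LBFP with $m$ non-empty bins is a mixture of $m$ products of hat functions, and these are log-concave. They remain so when multiplied by the Gaussian density of further coordinates, as in partial IS. For NIS on all $d$ coordinates, Neddermeyer (2008) states the MSE rate $N^{-1-4/(d+4)}$ under regularity assumptions. Theorem \ref{curved} shows how much room is left on the arithmetic Asian call. No unbiased IS estimator that draws independently from a mixture of $\mathcal O(N)$ log-concave densities has an MSE of smaller order than $N^{-1-4/(d-1)}$.

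\heading{6. EXAMPLES}

Table \ref{tab} lists the constants obtained from (\ref{kappa}). For one-sided payouts, the formula simplifies to $\kappa^2=4\pi(\alpha+1)\max_{0<t<\pi/2}t\cos t$.

\begin{table}[h]
\centering
\footnotesize
\begin{tabular}{lccccc}
\toprule
Payout & $\alpha$ & $k$ & $\beta$ & $\Omega$ & $\kappa$\\
\midrule
Digital & 0 & 1 & 1 & 1.782 & 2.655\\
Call or put & 1 & 1 & 1 & 1.782 & 3.755\\
Straddle & 1 & 2 & 1/2 & 1.425 & 2.969\\
Squared straddle & 2 & 2 & 2/3 & 1.557 & 3.479\\
\bottomrule
\end{tabular}
\caption{\footnotesize Constants of Theorem \ref{main}, rounded to three decimals.}
\label{tab}
\end{table}

\heading{Example 1. Straddle Option}

With pseudo-random sampling, Neddermeyer (2008) reports VR factors of at most 1.3 for a drift change and between 6 and 17 for the LBFP. By (\ref{polygon}), no refinement of the polygon yields more than order $m^4$. Gaussian mixtures with free variances reach $\exp\{(\kappa+o(1))\sqrt m\}$ with $\kappa\approx2.969$, and they cannot do better. Because of the $o(1)$ term, this formula is not a prediction for small $m$.

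\heading{Example 2. Asian and Multi-Asset Options}

The geometric Asian call has $\kappa\approx3.755$ for every number of monitoring dates, and partial IS in one direction attains this rate. For the arithmetic Asian call with 16 dates, or the average call on 16 assets, Theorem \ref{curved} gives $\text{VR}_m=\mathcal O(m^{4/15})$. Two options that are close in price can therefore behave very differently as $m$ grows. For the Asian straddle and the max option, part (i) of Theorem \ref{main} applies, but we do not claim that it is sharp.

\heading{7. CONCLUSION}

The exponent of the best VR factor of Gaussian mixture IS was determined for Black-Scholes calls, puts, digitals, and straddles on a single price or a geometric average. On these payouts, the polynomial gains of frequency polygons can be improved to root-exponential gains, and Gaussian components allow nothing beyond that. For arithmetic average calls, all log-concave mixtures are confined to polynomial gains. The results concern independent sampling and do not cover quasi-MC. We have not settled whether the exponent in Theorem \ref{curved} is attained, or how the optimal mixture can be learned from a pilot sample.

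\heading{APPENDIX A: PROOF OF THEOREM 1, PART (i)}

\noindent\textbf{Prerequisites.}
A \emph{Gaussian function} is a positive multiple of a normal density, and an \emph{$m$-sum} is a sum of at most $m$ Gaussian functions. We use (\ref{chi}) also for unnormalized $f$ and $q$.

Let $\mathbf e$ be the unit vector with $B\mathbf e=s(1,\ldots,1)^T$, $s>0$. On a line parallel to $\mathbf e$ we have $A=Ke^{sx}$, where $x$ is the coordinate measured from the point with $A=K$. For a two-sided payout, the restriction of $f$ to the line is
\begin{equation}\label{line}
f(x)=F(x)w_+(x)+F(-x)w_-(x),\qquad F(x)=(1-e^{-sx})^\alpha\,\mathbf 1_{\{x>0\}} .
\end{equation}
Here $w_-$ and $w_+=e^{\alpha sx}w_-$ are Gaussian functions of variance one. For a one-sided payout only one of the terms is present, and after a reflection we may take it to be the first.

For a large parameter $\Lambda$ put
\[
\ell(x)=\Lambda+(\alpha+1)\log x,\qquad x_0=e^{-\Lambda/(\alpha+1)} .
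\]
Thus $x^{\alpha+1}e^{-\ell(x)}=e^{-\Lambda}$ and $e^{\ell(x)}=(x/x_0)^{\alpha+1}$. Let $\theta_*$ be a minimizer in (\ref{kappa}). The choice $\theta=1/2$ shows that $\Omega<2$. For $|\theta|<\pi/4$ we have
\begin{equation}\label{ray}
\re(re^{i\theta}-1)^2=r^2\cos2\theta-2r\cos\theta+1\ge-g(\theta),
\end{equation}
with equality at $r=\cos\theta/\cos2\theta$.

Let $q=\sum_jq_j$ be an $m$-sum on $\RR$, where $q_j$ has mass $\lambda_j$, mean $c_j$, and variance $V_j$. Define
\[
q_j(x,v)=\frac{\lambda_j}{\sqrt{2\pi(V_j-v)}}\exp\left\{-\frac{(x-c_j)^2}{2(V_j-v)}\right\}\mathbf 1_{\{v<V_j\}},\qquad q(x,v)=\sum_jq_j(x,v).
\]
Then $q(x,0)=q(x)$. Away from the \emph{sources} $(c_j,V_j)$, this function is smooth and solves
\begin{equation}\label{heat}
\partial_vu+\tfrac12\partial_x^2u=0 .
\end{equation}

\begin{lem}\label{count}
Let $\G=\{(x,v):x_-\le x\le x_+,\ 0\le v\le\bar v(x)\}$ with $\bar v$ continuous and positive, and let $\Gamma$ be the union of its top and its two vertical sides. Let $H$ be continuous on $\G$ and solve (\ref{heat}) in the interior. Suppose that $u=q-H$ is negative on $\Gamma$ and has the signs $+,-,\ldots,-,+$ at $2n-1$ successive points of the base $v=0$. Then at least $n$ of the $q_j$ have their source in $\G$.
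\end{lem}

\begin{proof}
Start a Brownian motion $X$ at one of the given points and follow $(X_v,v)$ until it reaches $\Gamma$. Almost surely it meets no source, so $u(X_v,v)$ is a continuous local martingale that is bounded below.

If it starts negative, stop it also at its first zero. The stopped process is bounded and has negative mean. Hence some path joins the starting point to $\Gamma$ within $\{u<0\}$.

Choose $b>\sup_\G|H|$ so large that all the sets $O_j=\{q_j(x,v)>b\}$ lie in $\{v>0\}$. Each $O_j$ is open and connected and has the source $(c_j,V_j)$ in its closure. Since $u>0$ on $O_j\cap\G$, the set $O_j$ misses the boundary of $\G$. It is therefore contained in $\G$ or disjoint from it.

If the process starts positive, it reaches zero before $\Gamma$. By optional stopping, with positive probability it first reaches a value of at least $(m+1)b$. At such a point $q>mb$, so the point lies in some $O_j$. Hence each positive base point is joined within $\{u>0\}$ to some $O_j\subset\G$.

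Two positive base points cannot be joined to the same $O_j$. Otherwise a path in $\{u>0\}$ would connect them. As $\G$ is homeomorphic to a closed disc, this path would meet the path in $\{u<0\}$ that leads from a negative base point between them to $\Gamma$.
\end{proof}

\begin{lem}\label{saddle}
There are $\rho\ge1$ and $\eta_0>0$ such that for all $\zeta=\rho+i\eta$, $\eta\in\RR$,
\[
\Omega|\arg\zeta|+\beta\re(\zeta-1)^2\le\tfrac12-\beta(|\eta|-\eta_0)^2 .
\]
\end{lem}

\begin{proof}
Let $\Phi(\zeta)$ denote the left side. By symmetry it suffices to consider $\eta\ge0$. By (\ref{ray}), the radial derivative of $\Phi$ vanishes on the curve $r=\cos\theta/\cos2\theta$, and there $\Phi=\Omega\theta-\beta g(\theta)$. This expression has its maximum $1/2$ at $\theta_*$. The corresponding point $\rho+i\eta_0$ is thus a critical point of $\Phi$, and $\rho=\cos^2\theta_*/\cos2\theta_*\ge1$. On the vertical line through it,
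$\Phi=\Omega\arctan(\eta/\rho)+\beta(\rho-1)^2-\beta\eta^2$. Its second derivative is at most $-2\beta$ for $\eta\ge0$, which gives the claim.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}, part (i).}
Fix $0<\varepsilon<1/10$. We show that, for $f$ as in (\ref{line}) and large $\Lambda$, every $m$-sum with $\chi^2(q)\le e^{-\Lambda}$ satisfies
\begin{equation}\label{goal}
m\ge(1-7\varepsilon)\Lambda^2/\kappa^2-4 .
\end{equation}
Constants may depend on $\varepsilon$, $\alpha$, and $s$. They are uniform when the mass and the mean of $w_-$ vary in compact subsets of $(0,\infty)$ and $\RR$.

This suffices. A Gaussian mixture on $\RR^d$ restricts to an $m$-sum on every line. By Fubini's theorem, some line parallel to $\mathbf e$ through the unit ball of $\mathbf e^\perp$ has a one-dimensional $\chi^2$ of at most a constant times the $d$-dimensional one. On these lines the parameters of $w_-$ stay in compact sets. Since $\kappa>1$, we may assume $m\le\Lambda^2$.

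\medskip
\noindent\emph{Step 1: The region.}
For $\tau\in[0,1]$ let $L(x)=(1-\varepsilon)\beta\ell(x)+\tau$ and
\[
\G=\left\{(x,v):\ \varepsilon\Lambda+\tau\le\ell(x)\le(1-\varepsilon)\Lambda+\tau,\ \ 0\le v\le\frac{x^2}{2L(x)}\right\}.
\]
On $\G$ we have $c\Lambda\le L(x)\le\Lambda$ and $\Lambda x_0\le x=o(1)$. Choose $\tau$ at distance at least $1/(8\Lambda^2)$ from the at most $3m$ numbers
\[
\ell(c_j)-\varepsilon\Lambda,\qquad \ell(c_j)-(1-\varepsilon)\Lambda,\qquad \frac{c_j^2}{2V_j}-(1-\varepsilon)\beta\ell(c_j)\qquad(c_j>0).
\]
Then
\begin{equation}\label{away}
\max\{|x-c_j|,\,|v-V_j|^{1/2}\}\ge x\Lambda^{-4}\qquad\text{for all }(x,v)\in\Gamma\text{ and all }j .
\end{equation}
Indeed, if (\ref{away}) failed, we would have $c_j>0$ and $\ell(c_j)=\ell(x)+\mathcal O(\Lambda^{-4})$. On the top we would also have $c_j^2/(2V_j)=L(x)+\mathcal O(\Lambda^{-3})$. This contradicts the choice of $\tau$.

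\medskip
\noindent\emph{Step 2: The mixture on $\Gamma$.}
We have $q\le2f+(f-q)^2/q$, so the total mass of $q$ is bounded. By (\ref{away}), $q_j(x,v)\le\lambda_j\Lambda^4/x$ on $\Gamma$. Hence
\begin{equation}\label{qside}
q(x,v)\le e^{2\Lambda}\qquad\text{on the vertical sides.}
\end{equation}

Now let $(x,v)$ lie on the top. There is a point $x'$ with
\begin{equation}\label{leak}
|x'|\le x/\Lambda,\qquad q(x')\le C\Lambda x^\alpha e^{-\beta\ell(x)} .
\end{equation}
In the one-sided case this follows from $\int_{-x/\Lambda}^0q\le\chi^2(q)\le e^{-\Lambda}$. In the two-sided case $\int_0^{x_0}q\le2\int_0^{x_0}f+e^{-\Lambda}\le Cx_0^{\alpha+1}$, and $x_0^\alpha=x^\alpha e^{-\beta\ell(x)}$.

Consider a component with $\delta=V_j-v>0$, and put $v'=(1-1/\Lambda)v$. By the Cauchy-Schwarz inequality,
\[
\frac{(x'-c_j)^2}{2V_j}\le\frac{(x-x')^2}{2v'}+\frac{(x-c_j)^2}{2(V_j-v')}\le L(x)+C+\frac{(x-c_j)^2}{2(\delta+v/\Lambda)} .
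\]
Therefore
\[
\frac{q_j(x,v)}{q_j(x')}\le Ce^{L(x)}\left[\sqrt{\frac{V_j}{\delta}}\,\exp\left\{-\frac{(x-c_j)^2}{2}\left(\frac1\delta-\frac1{\delta+v/\Lambda}\right)\right\}\right].
\]
If $\delta\ge v/\Lambda$, the bracket is at most $\sqrt{1+\Lambda}$. Otherwise $V_j\le x^2$, and the bracket is at most
\[
x\,\delta^{-1/2}e^{-(x-c_j)^2/(4\delta)}\le\frac{x}{\max\{\delta^{1/2},|x-c_j|\}}\le\Lambda^4 .
\]
Summing over $j$ and using (\ref{leak}), we obtain
\begin{equation}\label{qtop}
q(x,v)\le C\Lambda^5x^\alpha e^{-\varepsilon\beta\ell(x)}=o(x^\alpha)\qquad\text{on the top.}
\end{equation}

\medskip
\noindent\emph{Step 3: The comparison function.}
Continue $f$ and $\ell$ analytically from $(0,\infty)$ to $\re z>0$. Put $H=f+P+W$, where
\begin{align*}
P(z)&=\exp\left\{\tfrac4\varepsilon\big(2\varepsilon\Lambda-\ell(z)\big)\right\}+\exp\left\{\tfrac4\varepsilon\big(\ell(z)-(1-2\varepsilon)\Lambda\big)\right\},\\
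W(z)&=\Lambda z^\alpha e^{-\ell(z)/2}\cos\Theta(z),\qquad \Theta(z)=\frac{(1-\varepsilon)\Omega\,\ell(z)^2}{2(\alpha+1)} .
\end{align*}
Extend each of these functions to $\G$ by $H(x,v)=\E[H(x+i\sqrt v\,Z)]$ with $Z$ standard normal. On closed vertical strips in $\re z>0$ they are $\mathcal O(e^{|z|^2})$, and $v=o(1)$. The extensions are therefore well defined, real, and continuous, and they solve (\ref{heat}).

On $\G$ we have $x\to0$ and $\sqrt v/x\to0$ uniformly. The function $z^{-\alpha}f(z)$ is $\mathcal O(e^{|z|^2})$ in the half-plane and tends to $f_0=s^\alpha w_+(0)$ at zero. The function $P$ is a positive combination of two fixed powers of $z$. Dominated convergence gives, uniformly on $\G$,
\begin{equation}\label{slow}
f(x,v)=(f_0+o(1))x^\alpha,\qquad P(x,v)=(1+o(1))P(x).
\end{equation}

To bound $W$, write $\ell=\ell(x)$. Since $\im\Theta(x\zeta)=(1-\varepsilon)\Omega\{\ell+(\alpha+1)\log|\zeta|\}\arg\zeta$, we have
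\begin{equation}\label{Wbound}
|W(x\zeta)|\le\Lambda x^\alpha e^{-\ell/2}|\zeta|^C\exp\{(1-\varepsilon)\Omega\ell|\arg\zeta|\},\qquad\re\zeta\ge1 .
\end{equation}
In particular $|W(x,v)|\le C\Lambda e^{\pi\Lambda}$ on $\G$. On the vertical sides $P(x)\ge ce^{4\Lambda}$, so (\ref{qside}) gives $q<H$ there.

On the top, $x^2/(2v)=L=L(x)$. Shifting the line of integration to $\re\zeta=\rho$ gives
\[
W(x,v)=\sqrt{L/\pi}\int_\RR W(x\zeta)\,e^{L(\zeta-1)^2}d\eta,\qquad\zeta=\rho+i\eta .
\]
By (\ref{Wbound}) and Lemma \ref{saddle},
\[
|W(x,v)|\le C\Lambda^{3/2}x^\alpha e^{-\varepsilon\ell/2}\int_\RR|\zeta|^Ce^{-(1-\varepsilon)\beta\ell(|\eta|-\eta_0)^2}d\eta=o(x^\alpha).
\]
Together with (\ref{qtop}) and (\ref{slow}), this proves $q<H$ on all of $\Gamma$.

\medskip
\noindent\emph{Step 4: Sign changes on the base.}
Let $J=\{x:3\varepsilon\Lambda\le\ell(x)\le(1-3\varepsilon)\Lambda\}$. Consider an interval $\{x:|\Theta(x)-j\pi|\le\pi/3\}\subset J$ with $j$ an integer. As $d\Theta/d\log x\le2\Lambda$, its length in $\log x$ is at least $1/\Lambda$. It contains a point with
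\begin{equation}\label{close}
|f(x)-q(x)|<\tfrac14\Lambda x^\alpha e^{-\ell(x)/2}.
\end{equation}
For otherwise, since $f\le Cx^\alpha$ and $\Lambda e^{-\ell/2}\le1$ on $J$, we would have throughout the interval
\[
\frac{(f-q)^2}{q}\ge\frac{(f-q)^2}{f+|f-q|}\ge c\Lambda^2x^\alpha e^{-\ell(x)}=\frac{c\Lambda^2e^{-\Lambda}}{x}.
\]
This would give $\chi^2(q)\ge c\Lambda e^{-\Lambda}$, a contradiction.

At a point satisfying (\ref{close}) we have $|W|\ge\frac12\Lambda x^\alpha e^{-\ell/2}\ge e^{-2\Lambda}$ and $P\le2e^{-4\Lambda}$. Hence $q-H$ has the sign $(-1)^{j+1}$ there. Across $J$, the phase $\Theta$ increases by $(1-\varepsilon)(1-6\varepsilon)\Omega\Lambda^2/\{2(\alpha+1)\}$. By Lemma \ref{count}, at least
\[
(1-7\varepsilon)\frac{\Omega\Lambda^2}{4\pi(\alpha+1)}-2
\]
components have a positive mean. In the two-sided case, the reflected argument gives as many with a negative mean. This proves (\ref{goal}). \qed

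\heading{APPENDIX B: PROOF OF THEOREM 1, PART (ii)}

\noindent\textbf{Prerequisites.}
The payout depends on one linear form in $\bx$. We leave $p$ unchanged in the orthogonal directions, so we may assume that $d=1$ and that $f$ is given by (\ref{line}) for some $s>0$. The notation $\ell(x)$, $x_0$, $\theta_*$ is retained. We put $n=\lceil\sqrt\Lambda\,\rceil$ and $\Delta=\Lambda^{3/4}$. We write $X\lesssim Y$ if $X\le e^{C\Delta}Y$ for large $\Lambda$, with $C$ depending only on $f$.

\begin{lem}\label{block}
Let $0\le\ell\le3\Lambda/2$, and let $G(x)=\mathbf 1_{\{x>0\}}\int(tx)^ne^{-tx}\gamma(dt)$ for a probability measure $\gamma$ on $[1,e^\Delta]$. There is a sum $Q$ of at most $(1+o(1))\Omega\ell\Delta/(2\pi)+1$ Gaussian functions such that, uniformly in $\ell$ and $\gamma$,
\begin{itemize}
\item[(a)] $Q\lesssim1$ and $|Q-G|\lesssim e^{-\ell/2}$ on $\RR$,
\item[(b)] $Q+G\lesssim e^{-\beta\ell}$ for $x\le e^{-2\Delta}$,
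\item[(c)] $Q+G\lesssim e^{-\Lambda^2}$ for $|x|\ge\Lambda^4$.
\end{itemize}
\end{lem}

\begin{proof}
Put $L=\beta\ell+\Delta\le2\Lambda$, $Y=\Lambda^3$, and $\psi(r)=e^{-L(r-1)^2}$. We use repeatedly that
\begin{equation}\label{small}
\psi(r)\le e^{2-L}\qquad\text{for }r\le1/L\text{ and for }r\ge2 .
\end{equation}

\noindent\emph{Step 1: A continuous mixture.}
Let $c_*=\int_{1/L}^\infty r^{-n-1}\psi(r)\,dr\ge e^{-1}L^{-1/2}$ and
\[
U(x)=c_*^{-1}\int_0^Yy^{n-1}e^{-x}\psi(x/y)\,dy .
\]
For $x>0$ the substitution $r=x/y$ gives $U(x)=c_*^{-1}x^ne^{-x}\int_{x/Y}^\infty r^{-n-1}\psi(r)\,dr$. If $x\le Y/L$, then $0\le U(x)-x^ne^{-x}\le c_*^{-1}Y^ne^{2-L}$ by (\ref{small}). If $x>Y/L$, then $0\le U(x)\le x^ne^{-x}\le e^{-L}$. Hence $\bar G(x)=\int U(tx)\gamma(dt)$ satisfies
\begin{equation}\label{Gbar}
|\bar G-G|\lesssim e^{-L}\qquad\text{on }(0,\infty).
\end{equation}
The function $e^{-x}\psi(x/y)$ is Gaussian with variance $V=y^2/(2L)$ and mean $y-V$. Consequently $\bar G$ is a continuous mixture of Gaussian functions whose means $c$ and variances $V$ obey $c<\sqrt{2LV}\le Y$.

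\medskip
\noindent\emph{Step 2: Moving the mixture onto a curve.}
For such a pair $(c,V)$, run a Brownian motion from $c$ over the time interval $[0,V]$. If it ends at a positive value, it has met the curve $t\mapsto\sqrt{2L(V-t)}$ before time $V$. Given that it first meets the curve at height $y$, its endpoint has law $\mathcal N(y,y^2/(2L))$. Thus, on $(0,\infty)$, the density of $\mathcal N(c,V)$ equals a mixture of these densities with $0<y\le Y$. It follows that
\[
\bar G(x)=\int\psi(x/y)\,\nu(dy),\qquad x>0,
\]
for a positive measure $\nu$ on $(0,Y]$. The equality holds for every $x>0$ because both sides are continuous.

Let $y_0=e^{-\Delta-3\sqrt\Lambda}$. For $0<x\le y_0$ we have $G(x)\le(e^\Delta x)^n\le e^{-3\Lambda}$, so $\bar G(x)\lesssim e^{-L}$. The part of the integral coming from $y<y_0$ is at most $\bar G$, and it is decreasing for $x\ge y_0$. It is therefore $\lesssim e^{-L}$ on all of $(0,\infty)$. We discard it, so that $\nu$ lives on $[y_0,Y]$ and (\ref{Gbar}) remains valid. Since $G\le n^n\lesssim1$, the total mass $|\nu|$ satisfies
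\[
|\nu|\int_1^2\psi(r)\frac{dr}r\le\int_{y_0}^{2Y}\bar G(x)\frac{dx}x\lesssim1 .
\]
Hence $|\nu|\lesssim1$.

\medskip
\noindent\emph{Step 3: Discretization.}
Put $T=\log(Y/y_0)+3\log L=(1+o(1))\Delta$ and $D=\lfloor\Omega\ell T/(2\pi)\rfloor$. The trigonometric polynomials in $\log y$ with period $T$ and degree at most $D$ form a Chebyshev system of dimension $2D+1$ on $[y_0,Y]$. For such a system, every finite positive measure has the same moments as a positive measure on the same interval with at most $D+1$ atoms (Karlin and Studden 1966, Chapter II). Let $\nu'$ be such a measure for $\nu$, and put $Q(x)=\int\psi(x/y)\,\nu'(dy)$.

As $|\nu'|=|\nu|\lesssim1$, we have $Q\lesssim1$. Part (c) follows from $y\le\Lambda^3$ and $t\ge1$. Part (b) follows from (\ref{small}), because $e^{-2\Delta}\le y_0/L$. For $x\notin[y_0/L,2Y]$, part (a) follows from (\ref{small}), (\ref{Gbar}), and $\beta\ge1/2$.

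For the remaining $x$, define the entire function
\[
\Psi(\xi)=\psi(e^{-\xi})-e^{-L}\exp(-e^{-\xi}).
\]
In the strip $|\im\xi|\le\theta_*$ we have $|\Psi|\le2e^{Lg(\theta_*)}$ by (\ref{ray}). If in addition $|\re\xi|\ge\log L$, then
\begin{equation}\label{decay}
|\Psi(\xi)|\le CLe^{-L-|\re\xi|}.
\end{equation}
Indeed, with $r=e^{-\xi}$ we have $\Psi=e^{-L}(e^{2Lr-Lr^2}-e^{-r})$. The difference is $\mathcal O(L|r|)$ for $|r|\le1/L$. For $|r|\ge L$ both terms are $\mathcal O(1/|r|)$, since $|\arg r|\le\theta_*<\pi/4$.

Shifting the contour to the edges of the strip gives $|\hat\Psi(\omega)|\lesssim e^{Lg(\theta_*)-\theta_*|\omega|}$ for the Fourier transform. The periodization $\sum_j\Psi(\xi+jT)$ has Fourier coefficients $\hat\Psi(2\pi j/T)/T$. It thus differs from a trigonometric polynomial of degree $D$ by
\[
\lesssim\exp\{Lg(\theta_*)-\theta_*\Omega\ell\}\lesssim e^{-\ell/2},
\]
where we used $\theta_*\Omega=1/2+\beta g(\theta_*)$.

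Let $x\in[y_0/L,2Y]$, $y\in[y_0,Y]$, and $\xi=\log(y/x)$. Then $|\xi|\le T-2\log L$. By (\ref{decay}), the periodization at $\xi$ differs from $\psi(x/y)$ by $\mathcal O(e^{-L})$. So $y\mapsto\psi(x/y)$ is uniformly within $\lesssim e^{-\ell/2}$ of a function that has the same integral under $\nu$ and $\nu'$. Together with (\ref{Gbar}), this proves (a).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}, part (ii).}
We construct a mixture with at most $(1+o(1))\Lambda^2/\kappa^2$ components and $\chi^2\le e^{-\Lambda+o(\Lambda)}$. In view of part (i), this proves the claim. Define the tolerance
\[
R(x)=x^\alpha e^{-\ell(x)/2}=e^{-\Lambda/2}x^{(\alpha-1)/2},\qquad x>0 .
\]
It is monotone and at least $e^{-\Lambda}$ on $[x_0,\Lambda]$.

\medskip
\noindent\emph{Step 1: Decomposition into blocks.}
For $x>0$ and $n\ge\alpha$,
\[
x^{-n}F(x)=(1-e^{-sx})^{\alpha-n}\left(\int_0^se^{-tx}dt\right)^n .
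\]
The first factor is a power series in $e^{-sx}$ with non-negative coefficients. Hence $F(x)=x^n\int e^{-tx}\varrho(dt)$ for a positive measure $\varrho$ on $[0,\infty)$. Taking $x=1/t$ shows that
\begin{equation}\label{mass}
\varrho([0,t])\le e\,t^nF(1/t)\le e\,t^n\min\{1,(s/t)^\alpha\}.
\end{equation}

Let $t_0=e^{-3\sqrt\Lambda}$. By (\ref{mass}), the range $t<t_0$ contributes at most $e^{-2\Lambda}$ to $F(x)$ for $x\le\Lambda$. The range $t\ge1/x_0$ contributes at most
\[
2^nF(x/2)e^{-x/(2x_0)}\lesssim x^\alpha(x_0/x)^{(\alpha+1)/2}=R(x).
\]
Cut the remaining range at the points $t_j=t_0e^{j\Delta}<1/x_0$, $j\ge0$. Put $a_j=1/t_j$ and $\ell_j=\ell(a_j)$. The block starting at $t_j$ contributes $M_jG_j(x/a_j)$, where $G_j$ is as in Lemma \ref{block} and $M_j$ is the integral of $t^{-n}$ over the block with respect to $\varrho$. Applying (\ref{mass}) on intervals $[t,et]$ gives $M_j\le(\Delta+1)e^{n+1}(sa_j)^\alpha\lesssim a_j^\alpha$.

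Let $Q_j$ be given by Lemma \ref{block} with $\ell=\ell_j$, and put $Q(x)=\sum_jM_jQ_j(x/a_j)$. The number of its components is at most
\[
\sum_j\left\{(1+o(1))\frac{\Omega\ell_j\Delta}{2\pi}+1\right\}=(1+o(1))\frac{\Omega\Lambda^2}{4\pi(\alpha+1)} .
\]

\medskip
\noindent\emph{Step 2: Pointwise errors.}
Put $b_j=a_j^\alpha e^{-\beta\ell_j}$. Since $\beta\ge1/2$, we have $b_j\le R(a_j)$. Since $\beta\ge\alpha/(\alpha+1)$, we have $b_j\le x_0^\alpha=R(x_0)$. As $R$ is a power function, $b_j\lesssim R(x)$ for $x_0\le x\le a_j\Lambda^4$. By Lemma \ref{block}, the error of block $j$ is
\[
\lesssim\begin{cases}
b_j&\text{for }-a_j\Lambda^4\le x\le a_je^{-2\Delta},\\
R(a_j)\lesssim R(x)&\text{for }a_je^{-2\Delta}\le x\le a_j\Lambda^4,\\
e^{-\Lambda^2}&\text{for }|x|\ge a_j\Lambda^4 .
\end{cases}
\]
Summing over the $\mathcal O(\Lambda^{1/4})$ blocks, we obtain
\begin{equation}\label{point}
|Q(x)-F(x)|\lesssim R(|x|)\qquad\text{for }x_0\le|x|\le\Lambda .
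\end{equation}
Moreover $Q\lesssim1$ on $\RR$. For $|x|\le x_0$ we have $Q\lesssim x_0^\alpha$, by (b) for the blocks with $a_j\ge x_0e^{2\Delta}$ and by (a) for the others. In the one-sided case $a_jb_j=e^{-\Lambda}$, and therefore
\begin{equation}\label{neg}
\int_{-\infty}^0Qw_+\lesssim e^{-\Lambda}.
\end{equation}

\medskip
\noindent\emph{Step 3: The variance.}
Let $q_1$ be obtained from $f$ by replacing $F$ with $Q$ in (\ref{line}). Put $x_1=x_0\exp(\Lambda^{4/5})$ and
\[
q=q_1+q_2,\qquad q_2(x)=x_0^\alpha e^{-x^2/x_1^2}+e^{-2\Lambda}\{w_+(x)+w_-(x)\}.
\]
Then $q$ has at most $(1+o(1))\Lambda^2/\kappa^2$ components, and $\int q_2\le e^{-\Lambda+o(\Lambda)}$. We use the elementary bound
\[
\frac{(f-q)^2}q\le q_2+\min\left\{\frac{(f-q_1)^2}{q_1},\ q_1+\frac{f^2}{q_2}\right\}
\]
and distinguish four ranges.
\begin{itemize}
\item For $|x|\le x_1$, both $f$ and $q_1$ are at most $x_0^\alpha e^{o(\Lambda)}$, while $q_2\ge x_0^\alpha/e$. The second entry of the minimum integrates to at most $e^{-\Lambda+o(\Lambda)}$.
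\item For $x_1\le|x|\le\Lambda$ on a side where the option pays, (\ref{point}) gives $|q_1/f-1|\lesssim e^{-\ell(|x|)/2}$. Here we used that $w_-\le w_+$ for $x>0$ and $w_+\le w_-$ for $x<0$. As $\ell(|x|)\ge\Lambda^{4/5}$, it follows that $q_1\ge f/2$. The first entry is then $\lesssim fe^{-\ell(|x|)}\lesssim e^{-\Lambda}/|x|$, with integral $\lesssim e^{-\Lambda}$.
\item On a side where the option does not pay, the minimum equals $q_1$ and (\ref{neg}) applies.
\item For $|x|>\Lambda$, the second entry is $\lesssim e^{2\Lambda}(w_++w_-)$, with integral $\mathcal O(e^{-\Lambda^2/3})$.
\end{itemize}
Hence $\chi^2(q)\le e^{-\Lambda+o(\Lambda)}$. Finally, let $\lambda=\int q$. Expanding the square gives
$0\le\chi^2(q/\lambda)=\lambda\chi^2(q)-(\lambda-1)^2$. Thus $\lambda\to1$, and the normalized mixture satisfies the same bound. \qed

\heading{APPENDIX C: PROOF OF THEOREM 2}

The argument uses a packing of the boundary at scale $\sqrt\delta$, as in the approximation of convex bodies (Dudley 1974). We may assume that $m$ is large. As a function of $\bx$, the average $A$ has a non-zero gradient and a positive definite Hessian. Fix a ball centered at a point of the hypersurface $\{A=K\}$. On this ball,
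\begin{equation}\label{convex}
A\left(\frac{\bx+\bx'}2\right)\le\frac{A(\bx)+A(\bx')}2-c_0|\bx-\bx'|^2
\end{equation}
for some $c_0>0$. Choose $C_1>4$ with $c_0(C_1-2)^2\ge2$. For small $\delta$, the hypersurface contains at least $c_1\delta^{-(d-1)/2}$ points $\bx_i$ in the concentric ball of half the radius, with mutual distances of at least $C_1\sqrt\delta$. Fix $\delta$ by $c_1\delta^{-(d-1)/2}=2m$, and define the disjoint cells
\[
E_i=\{\bx:|\bx-\bx_i|\le\sqrt\delta,\ K+\delta\le A(\bx)\le K+2\delta\}.
\]
Each cell has volume at least $c\delta^{(d+1)/2}$, and $f\ge c\delta^\alpha$ on it. By (\ref{convex}), the set $(E_i+E_j)/2$ lies in $\{A\le K\}$ whenever $i\ne j$. For fixed $j$ these sets are disjoint, because $C_1>4$.

We identify densities with the measures they define. Let $\tilde q$ be a component of $q$, and let $E_j$ be a cell to which it gives the largest mass. By the Pr\'ekopa-Leindler inequality (Pr\'ekopa 1971), a log-concave density satisfies
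\[
\tilde q\left(\frac{E_i+E_j}2\right)\ge\{\tilde q(E_i)\tilde q(E_j)\}^{1/2}\ge\tilde q(E_i).
\]
Summing over $i\neq j$ gives $\sum_{i\ne j}\tilde q(E_i)\le\tilde q(\{A\le K\})$.

Remove one such heaviest cell for each component, and let $E$ be the union of the remaining cells. There are at least $m$ of them. Hence
\[
q(E)\le q(\{A\le K\}),\qquad f(E)\ge cm\delta^{\alpha+(d+1)/2}\ge c'\delta^{\alpha+1}.
\]
Since $f$ vanishes on $\{A\le K\}$, the Cauchy-Schwarz inequality yields
\[
\chi^2(q)\ge q(E)+\frac{\{f(E)-q(E)\}^2}{q(E)}\ge\frac{f(E)}2\ge c''m^{-2(\alpha+1)/(d-1)} .
\]
This is the assertion. \qed

\heading{REFERENCES}

\begin{description}

\item Avramidis, A.\ N. (2002), ``Importance Sampling for Multimodal Functions and Application to Pricing Exotic Options,'' in {\it Winter Simulation Conference Proceedings}, 1493-1501.

\item Bachmayr, M., Chen, H., and Schneider, R. (2014), ``Error estimates for Hermite and even-tempered Gaussian approximations in quantum chemistry,'' in {\it Numerische Mathematik}, 128, 137-165.

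\item Capriotti, L. (2008), ``Least Squares Importance Sampling for Monte Carlo Security Pricing,'' in {\it Quantitative Finance}, 8, 485-497.

\item Dudley, R.\ M. (1974), ``Metric entropy of some classes of sets with differentiable boundaries,'' in {\it Journal of Approximation Theory}, 10, 227-236.

\item Ghosal, S., and van der Vaart, A.\ W. (2001), ``Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities,'' in {\it Annals of Statistics}, 29, 1233-1263.

\item Givens, G.\ H., and Raftery, A.\ E. (1996), ``Local Adaptive Importance Sampling for Multivariate Densities With Strong Nonlinear Relationships,'' in {\it Journal of the American Statistical Association}, 91, 132-141.

\item Glasserman, P., Heidelberger, P., and Shahabuddin, P. (1999), ``Asymptotically optimal importance sampling and stratification for pricing path-dependent options,'' in {\it Mathematical Finance}, 9, 117-152.

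\item He, H.\ Y., and Owen, A.\ B. (2014), ``Optimal mixture weights in multiple importance sampling,'' arXiv:1411.3954.

\item Kalai, A.\ T., Moitra, A., and Valiant, G. (2010), ``Efficiently learning mixtures of two Gaussians,'' in {\it Proceedings of the 42nd ACM Symposium on Theory of Computing}, 553-562.

\item Karlin, S., and Studden, W.\ J. (1966), {\it Tchebycheff Systems: With Applications in Analysis and Statistics}, New York: Interscience.

\item Kutzelnigg, W. (1994), ``Theory of the expansion of wave functions in a Gaussian basis,'' in {\it International Journal of Quantum Chemistry}, 51, 447-463.

\item Lorek, P., Nowak, R., Topolnicki, R., Trzci\'nski, T., and Zi\k{e}ba, M. (2026), ``Robust Importance Sampling for Rare Events via Constrained Gaussian Mixtures,'' arXiv:2610.07485.

\item Ma, Y., Wu, Y., and Yang, P. (2024), ``On the best approximation by finite Gaussian mixtures,'' arXiv:2404.08913.

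\item Matano, H. (1982), ``Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation,'' in {\it Journal of the Faculty of Science, University of Tokyo, Section IA}, 29, 401-441.

\item Neddermeyer, J.\ C. (2008), ``Nonparametric Partial Importance Sampling for Financial Derivative Pricing,'' arXiv:0806.0539.

\item Newman, D.\ J. (1964), ``Rational approximation to $|x|$,'' in {\it Michigan Mathematical Journal}, 11, 11-14.

\item Pr\'ekopa, A. (1971), ``Logarithmic concave measures with application to stochastic programming,'' in {\it Acta Scientiarum Mathematicarum (Szeged)}, 32, 301-316.

\item Stahl, H. (2003), ``Best uniform rational approximation of $x^\alpha$ on $[0,1]$,'' in {\it Acta Mathematica}, 190, 241-306.

\item Trefethen, L.\ N., Nakatsukasa, Y., and Weideman, J.\ A.\ C. (2021), ``Exponential node clustering at singularities for rational approximation, quadrature, and PDEs,'' in {\it Numerische Mathematik}, 147, 227-254.

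\item Zhang, P. (1996), ``Nonparametric Importance Sampling,'' in {\it Journal of the American Statistical Association}, 91, 1245-1253.

\end{description}

\end{document}
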